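# Silence Matters: Holding the Sign Makes Magnitude-Aware Sparsification Optimal for Nonsmooth Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Most symbols sent by the sparsign compressor of Jin et al. (2023) are zeros, and SPARSIGNSGD reads a zero as "stop". We ask what can be guaranteed if it is read as "keep going". Under the first reading, two heterogeneous workers with piecewise linear losses can drive the objective to $+\infty$. Under the second, with randomized step lengths, a free energy decreases in every round for every Lipschitz objective and every split of the data. From this we prove that $O(d\Delta G^2/(\delta\epsilon^3))$ messages, each with one nonzero entry, suffice at high accuracy to find a point that admits no local escape flow. Such a point is Goldstein stationary, lies on no ridge, and is close to a point of small slope. The workers keep no memory, and the server keeps one bit per coordinate besides the model. We also prove a lower bound that matches this rate, over an explicit range of parameters, for all algorithms with uncompressed stochastic gradients.

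## 1 Introduction

Sign-based methods reduce the communication cost of distributed training to one bit per coordinate (Bernstein et al., 2018), but they can fail when the workers hold different data (Chen et al., 2020). Jin et al. (2023) proposed a remedy that needs no memory at the workers. Their compressor, sparsign, sends the sign of a coordinate with probability proportional to its magnitude, and sends zero otherwise. In the resulting algorithm, SPARSIGNSGD, a coordinate that receives only zeros does not move.

Their analysis assumes a smooth objective, whereas networks with ReLU units are not smooth. For nonsmooth objectives, the optimal methods use a real-valued momentum vector and guarantee Goldstein stationarity (Cutkosky et al., 2023). That guarantee is met even at the top of a ridge.

This paper asks whether the sparsign messages alone can give more, if the zeros are read differently. We let a nonzero symbol set the direction of its coordinate, and let a zero leave the direction unchanged. A worker then reverses a coordinate with probability proportional to the rate at which that coordinate increases its loss. This balances the motion of the model exactly, with no Taylor expansion. The contributions are as follows.

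1. We show that heterogeneity can make SPARSIGNSGD diverge on a nonsmooth objective (Proposition 1). The holding rule reaches a local equilibrium in polynomial time under any split of the data (Theorem 1).
2. We deduce that it finds *stable* points at the rate $d\delta^{-1}\epsilon^{-3}$ (Theorem 2). Stability implies Goldstein stationarity, excludes ridges, and yields Mordukhovich stationarity in the limit (Theorem 3).
3. We prove a lower bound with the same joint dependence on dimension and accuracy, even for Goldstein stationarity (Theorem 4). Where the two bounds match, the compression, the lack of momentum and the stronger guarantee together cost only a constant factor.

## 2 Related Works

**Sign-based Methods:** Error feedback repairs SIGNSGD by storing the compression error (Karimireddy et al., 2019). Jin et al. (2024) analyzed ternary majority vote on smooth objectives, and Jiang et al. (2026) showed that the vote can be biased when its inputs are unbiased. Yu et al. (2026) obtained Goldstein-type guarantees for a stochastic sign method.

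**Nonsmooth Optimization:** Zhang et al. (2020) gave finite-time bounds for Goldstein stationarity. Cutkosky et al. (2023) obtained the optimal Euclidean rate $\delta^{-1}\epsilon^{-3}$. Their reduction, run on a cube, also gives the rate $d\delta^{-1}\epsilon^{-3}$ in our norms, so our upper bound is new in its conclusion and in the state it needs. Exponential step lengths were used by Zhang and Cutkosky (2024).

Approaching an approximately stationary point requires exponentially many queries (Kornowski and Shamir, 2022). Stronger notions than Goldstein's have been studied for structured objectives (Guan and So, 2026) and through random direction steps (Greenstein and Hallak, 2026). Lower bounds joint in $d$ and $\epsilon$ were recently proved for function-value oracles (Zhang et al., 2026; Xia and Yuan, 2026). Ours concerns bounded gradient oracles and uses a hidden path, in the spirit of Vavasis (1993).

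**Sampling:** The holding rule is the Zig-Zag process with subsampling (Bierkens et al., 2019), observed at its proposal times. Its invariant Gibbs law is known, also in the federated setting (Bierkens and Duncan, 2022), and we do not claim it. We prove a finite-time guarantee that needs no smoothness and no mixing assumption.

Two ideas come from the analysis of Langevin dynamics on smooth functions. Averaging the entropy dissipation over time is due to Balasubramanian et al. (2022). Vector fields with a divergence term were used to certify escape by Zhang et al. (2017).

## 3 Problem Setup

A server and $M$ workers minimize $F=\frac1M\sum_m f_m$ over $\mathbb R^d$, starting near $w_0$. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm, Lipschitz constants refer to it, and $Q(c,r)=\{w:\|w-c\|\le r\}$. Let $g(w)$ be a fresh stochastic gradient from a uniformly sampled worker, jointly measurable in $w$ and its randomness.

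**Assumption 1.** $F$ is locally Lipschitz and $F(w_0)-\inf F\le\Delta$.

**Assumption 2.** $\mathbb E g(w)=\nabla F(w)$ for almost every $w$. Moreover, $\mathbb E\|g(w)\|_1\le G$ and $\|g(w)\|_1\le 1/B$, where $BG\le1$.

Thus $F$ is $G$-Lipschitz. No similarity between the $f_m$ is assumed.

A point $c$ is *$(\delta,\epsilon)$-Goldstein stationary* if some convex combination of Clarke subgradients at points of $Q(c,\delta)$ has $\ell_1$ norm at most $\epsilon$. The *slope* of $F$ at $y$ is
$$\limsup_{y'\to y}\frac{(F(y)-F(y'))_+}{\|y-y'\|}.$$

Jin et al. (2023) specify the law of each coordinate of their compressor. We keep these laws and couple the coordinates so that at most one is nonzero.

**Definition 1.** $sparsign(g,B)$ equals $\mathrm{sign}(g_i)e_i$ with probability $B|g_i|$, for $i=1,\dots,d$, and equals $0$ otherwise.

## 4 The Convergence of Held Sparsified Signs

SPARSIGNSGD subtracts $\eta$ times the sign of the sum of the messages, with $\mathrm{sign}(0)=0$. We first show what can go wrong.

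**Proposition 1.** *There are two piecewise linear, coercive losses on $\mathbb R$, with slopes in $\{-1,3\}$, with the following property. For every $\eta\in(0,1]$ and $B\in(0,1/3)$, SPARSIGNSGD with exact gradients satisfies $\liminf_t F(w^{(t)})/t>0$ almost surely. This holds with full participation and with one sampled worker per round.*

Algorithm 1 holds the previous sign when it receives a zero. It also draws exponential step lengths and occasionally inserts a random symbol.

> **Algorithm 1: HOLD-SPARSIGNSGD**
>
> **Input:** $w_0,B,G,T$, a temperature $\theta>0$ and a radius $\delta>0$. Set $\eta=B\theta/2$ and $\sigma=d\theta/G$.
>
> Draw $w^{(0)}\in Q(w_0,\sigma)$ and $v^{(0)}\in\{\pm1\}^d$ uniformly and independently.
>
> **For** $t=0,\dots,T-1$:
> 1. With probability $1/2$, a sampled worker sends $s=sparsign(g(w^{(t)}),B)$. With probability $BG/2$, the server instead draws $s$ uniformly from $\{\pm e_1,\dots,\pm e_d\}$. Otherwise $s=0$.
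> 2. Set $v_i^{(t+1)}=s_i$ if $s_i\ne0$, and $v^{(t+1)}_i=v_i^{(t)}$ if $s_i=0$.
> 3. Set $w^{(t+1)}=w^{(t)}-\eta\xi_t v^{(t+1)}$ with an independent $\xi_t\sim\mathrm{Exp}(1)$.
>
> **Output** $\hat w=w^{(\tau)}+Z$. Here $\tau$ is uniform on $\{1,\dots,T\}$, and the $Z_i$ are independent with density $\delta^{-1}\cos^2(\pi z/2\delta)$ on $[-\delta,\delta]$.

With a shared seed for the $\xi_t$, the server only needs to broadcast $s$. Put
$$n=BGT,\qquad K=\frac{\Delta}{\theta}+d\Big(2+\log\Big(1+\frac nd\Big)\Big).$$
The expected number of nonzero messages is at most $n$, and each takes $\lceil\log_2 2d\rceil$ bits. For a vector field $u$, write
$$\mathcal Lu=\langle\nabla F,u\rangle-\theta\,\mathrm{div}\,u .$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\ell$-Lipschitz $\varphi:\mathbb R^d\to[-1,1]^d$,*
$$\big|\mathbb E\,\mathcal L\varphi(w^{(\tau)})\big|\le 4(G+d\theta\ell)\sqrt{\frac Kn}+\frac{4dG}{n}.$$
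*Moreover, $\mathbb EF(w^{(t)})\le F(w_0)+\theta d\,(2+\log(1+BGt/d))$ for every $t$.*

**Remark 1.** The quantity $\mathbb E\mathcal L\varphi$ is the rate at which the free energy, $\mathbb EF-\theta\cdot\text{entropy}$, changes when the iterate is moved along $\varphi$. It vanishes under the Gibbs law proportional to $e^{-F/\theta}$. Theorem 1 makes it small in polynomial time, although reaching that law may take exponentially long. The split of the data enters the bound only through $G$.

This suggests the following property of a single point.

**Definition 2 (Stable Points).** Let $\delta>0$, $0<\epsilon\le G$, $\theta=\epsilon\delta/(16d)$ and $\sigma=d\theta/G$. An *escape field* at $c$ is a $(1/\sigma)$-Lipschitz map $u$, from an open cube containing $Q(c,\delta)$ to $[-1,1]^d$, such that $\mathcal Lu\le-\epsilon$ almost everywhere. The point $c$ is *$(\delta,\epsilon)$-stable* if it has no escape field.

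Goldstein stationarity rules out descent along a constant field. Stability also rules out descent along fields that bend, shear, rotate or spread, on scales down to $\sigma=\delta\epsilon/(16G)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\epsilon\le G$. Algorithm 1 with $\theta=\epsilon\delta/(16d)$ satisfies*
$$P(\hat w\text{ is not }(\delta,\epsilon)\text{-stable})\le\frac18+\Big(\frac{10G}{\epsilon}+\sqrt d\Big)\sqrt{\frac Kn}.$$
*In particular, for an absolute constant $C$ and $R=G^2/\epsilon^2+d$, the output is stable with probability at least $3/4$ once*
$$n\ge C\,dR\Big(\frac{\Delta}{\delta\epsilon}+\log R\Big).$$

**Remark 2.** If $\epsilon\le G/\sqrt d$ and $\Delta/(\delta\epsilon)\ge\log(2G/\epsilon)$, the requirement is $n=O(d\Delta G^2/(\delta\epsilon^3))$. It does not involve $B$. A smaller budget accommodates larger individual gradients and only adds silent rounds.

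**Theorem 3.** *Let $F$ be $G$-Lipschitz and let $c$ be $(\delta,\epsilon)$-stable.*

*(a) The point $c$ is $(\delta,\epsilon)$-Goldstein stationary.*

*(b) If $\epsilon\le G/d$, then $c$ lies on no ridge. Here a ridge consists of vectors with $\|e\|=\|\nu\|_1=\langle\nu,e\rangle=1$ and a function $h(w)=\langle\nu,w\rangle-h_0$ such that, almost everywhere on an open cube containing $Q(c,\delta)$,*
$$\mathrm{sign}(h)\,\langle\nabla F,e\rangle\le-\epsilon\,\mathbf 1\{|h|\ge\delta/(16d)\}.$$

*(c) Some point of $Q(c,3\delta)$ has slope at most $2dG\,(280\epsilon/G)^{1/(d+1)}$.*

**Remark 3.** The origin is Goldstein stationary for $|w_1|-|w_2|$ and for $|w_1|-w_2^2$, for all $\delta$ and $\epsilon$. By (b), it is unstable for both once $\epsilon\le\min\{1,G/d,\delta/(8d)\}$. These saddles are therefore excluded at polynomial cost.

**Remark 4.** If the slope at $y$ is less than $a$, then $y$ locally minimizes $F+a\|\cdot-y\|$. By the sum rule, $F$ has a Mordukhovich subgradient at $y$ of $\ell_1$ norm at most $a$. Part (c) therefore shows that every cluster point of stable points, as $\delta,\epsilon\to0$, is Mordukhovich stationary. Goldstein stationarity gives only Clarke stationarity in this limit. Reaching a prescribed slope through (c) costs exponentially many messages in $d$. Some exponential dependence is unavoidable (Kornowski and Shamir, 2022, Theorem 1).

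## 5 The Optimality of the Rate

We now allow any randomized algorithm, with unlimited memory and uncompressed stochastic gradients. We require only Goldstein stationarity.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le cG$, $\Delta\ge C\delta\epsilon$ and $d\ge C\log(G/\epsilon)$. Suppose an algorithm makes at most*
$$c\,\frac{d\,G^2\min\{\Delta,G\delta\}}{\delta\epsilon^3}$$
*calls to $g$. Then, on some instance satisfying Assumptions 1 and 2 with $B=1/G$, its output is $(\delta,\epsilon)$-Goldstein stationary with probability at most $1/2$.*

**Remark 5.** For $B=1/G$ we have $n=T$, and Algorithm 1 uses at most one gradient per round. Hence the complexity of both stability and Goldstein stationarity is
$$\Theta\Big(\frac{d\,\Delta G^2}{\delta\epsilon^3}\Big)\quad\text{when}\quad \epsilon\le cG,\quad C\log\frac G\epsilon\le d\le\frac{G^2}{\epsilon^2},\quad C\log\frac G\epsilon\le\frac{\Delta}{\delta\epsilon}\le\frac G\epsilon .$$
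We do not claim optimality outside this range.

## 6 Conclusion

When zeros are read as "keep going", magnitude-aware sparsification has a free energy that decreases under arbitrary heterogeneity and without smoothness. This gives a guarantee stronger than Goldstein stationarity. In the range of Remark 5, no method improves its rate even for the weaker goal. The results are theoretical and concern one worker per round. Whether many simultaneous workers can reduce the number of rounds while keeping the guarantee remains open.

## A Proofs

Auxiliary notation is local to each subsection, except for $\rho=e^{-F/\theta}$.

### A.1 Proof of Proposition 1

Let $f_1(0)=f_2(0)=0$. For integers $k\ge0$, let the right derivatives $(f_1',f_2')$ be

- $(-1,-1)$ on $(-\infty,0)$ and on $[3k,3k+1)$;
- $(3,-1)$ on $[3k+1,3k+2)$;
- $(-1,3)$ on $[3k+2,3k+3)$.

Both losses are coercive, and $F(w)\ge w/3-2$ for $w\ge0$.

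Where both derivatives are $-1$, the iterate cannot move left. Since $\eta\le1$, it follows that $\lfloor w^{(t)}/3\rfloor$ never decreases. At every point some worker has derivative $-1$, so the iterate moves right with probability at least $q=\min\{B/2,B(1-3B)\}$. Each block of $\lceil3/\eta\rceil$ rounds therefore increases $\lfloor w^{(t)}/3\rfloor$ with conditional probability at least $q^{\lceil 3/\eta\rceil}$. The strong law for bounded martingale differences completes the proof. ∎

### A.2 Proof of Theorem 1

For the analysis, run one additional round. Put $b=B/2$, so that $\eta=b\theta$, and put $A_i(w)=\mathbb E|g_i(w)|+G/d$. Let $a_i(\pm1)$ be the probability that $s=\pm e_i$ at the point $w$. For almost every $w$,
$$a_i(1)-a_i(-1)=b\,\partial_iF,\quad a_i(1)+a_i(-1)=bA_i,\quad A_i\ge\frac Gd,\quad\sum_iA_i\le2G.\tag{1}$$

Let $p_t$ be the density of $(w^{(t)},v^{(t)})$, and let $v^i$ be $v$ with its $i$th sign reversed. Define
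$$H_t=\sum_v\int p_t\log\frac{p_t}{\rho}\,dw,\qquad D_t=\frac b4\sum_{v,i}\int A_i\Big(\sqrt{p_t(w,v)}-\sqrt{p_t(w,v^i)}\Big)^2dw.$$
All densities below are bounded and have finite first moments, so the entropies are finite.

**Lemma 1.** $H_{t+1}\le H_t-D_t$.

*Proof.* Fix $w$ and write $p(v)=p_t(w,v)$. After step 2, the density is
$$\tilde p(v)=r(v)p(v)+\sum_ia_i(v_i)p(v^i),\qquad r(v)=1-\sum_ia_i(-v_i).$$
By (1), the coefficients sum to
$$\mu(v)=1+b\langle v,\nabla F\rangle\in[1/2,3/2].$$
Since $b\sum_iA_i\le1$, we also have $r(v)\ge\sum_ia_i(v_i)$, and hence $r(v)\ge\mu(v)/2$.

For a nonnegative random variable $Y$,
$$\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY\ge\mathrm{Var}\sqrt Y.$$
Indeed, when $\mathbb EY=1$, Jensen's inequality bounds the left side below by $-2\log\mathbb E\sqrt Y\ge1-(\mathbb E\sqrt Y)^2$. The general case follows by scaling.

Let $Y=p(v)$ with probability $r(v)/\mu(v)$, and $Y=p(v^i)$ with probability $a_i(v_i)/\mu(v)$. Write the variance as a sum over pairs of outcomes, and keep the pairs containing the first outcome. This gives
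$$\mu(v)\,\mathbb E[Y\log Y]-\tilde p(v)\log\frac{\tilde p(v)}{\mu(v)}\ge\frac12\sum_ia_i(v_i)\Big(\sqrt{p(v)}-\sqrt{p(v^i)}\Big)^2.$$
Summed over $v$, the first term equals $\sum_vp\log p$. Also $\sum_v\tilde p=\sum_vp$. Pairing $v$ with $v^i$ on the right and integrating, we obtain
$$\sum_v\int\tilde p\log\frac{\tilde p}{\rho\mu}\,dw\le H_t-D_t.\tag{2}$$

Step 3 maps $\tilde p$ to $p_{t+1}=S\tilde p$, where
$$Sf(w,v)=\int_0^\infty e^{-x}f(w+\eta xv,v)\,dx.$$
We have $\rho\mu=\rho-\eta\langle v,\nabla\rho\rangle$, and $\rho$ is bounded and locally Lipschitz. Thus, for almost every $w$,
$$S(\rho\mu)(w,v)=-\int_0^\infty\frac{d}{dx}\big[e^{-x}\rho(w+\eta xv)\big]dx=\rho(w).$$
The log-sum inequality now gives
$$p_{t+1}\log\frac{p_{t+1}}\rho\le S\Big[\tilde p\log\frac{\tilde p}{\rho\mu}\Big].$$
Since $S$ preserves integrals, (2) proves the lemma. ∎

**The total dissipation.** The initialization and $G\sigma=d\theta$ give
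$$H_0\le-d\log(4\sigma)+F(w_0)/\theta+d.$$
A real random variable with $\mathbb E|X|\le x$ has entropy at most $\log(2ex)$, and $\mathbb E|w_i^{(t)}-w_{0,i}|\le\sigma+\eta t$. By subadditivity of entropy,
$$H_t\ge-d\log\big(4e(\sigma+\eta t)\big)+\mathbb EF(w^{(t)})/\theta.$$
Since $\eta/\sigma=BG/(2d)$, Lemma 1 yields
$$0\le\sum_{j<t}D_j\le\frac{F(w_0)-\mathbb EF(w^{(t)})}{\theta}+2d+d\log\Big(1+\frac{BGt}{2d}\Big).$$
This proves the second assertion of the theorem. Taking $t=T+1\le2T$ also gives
$$\sum_{t=1}^TD_t\le K.\tag{3}$$

**An identity for $\mathcal L\varphi$.** For $t\ge1$, let $\Psi_t=\mathbb E\langle v^{(t)},\varphi(w^{(t-1)})\rangle$, so that $|\Psi_t|\le d$. Write $\mathbb E_t$ for expectation under $p_t$. Put $c_i=\sum_{j\ne i}v_j\partial_j\varphi_i$, so that $|c_i|\le\ell$.

For Lipschitz $f$ and $\xi\sim\mathrm{Exp}(1)$, integration by parts gives $\mathbb Ef(\xi)-f(0)=\mathbb Ef'(\xi)$. Since $w^{(t)}$ has a density, $\varphi$ is almost surely differentiable there. Step 3 therefore gives
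$$\mathbb E_t\langle v,\varphi\rangle-\Psi_t=-\eta\,\mathbb E_t\Big[\mathrm{div}\,\varphi+\sum_iv_ic_i\Big].$$
By (1), step 2 changes $v_i$ by $b(\partial_iF-A_iv_i)$ in conditional expectation. Hence
$$\Psi_{t+1}-\mathbb E_t\langle v,\varphi\rangle=b\,\mathbb E_t\Big[\langle\nabla F,\varphi\rangle-\sum_iA_iv_i\varphi_i\Big].$$
Adding the two identities, and setting $q_i=A_i\varphi_i+\theta c_i$, gives
$$\mathbb E_t\mathcal L\varphi=\frac{\Psi_{t+1}-\Psi_t}{b}+\mathbb E_t\sum_iv_iq_i.\tag{4}$$

The function $q_i$ does not depend on $v_i$. Therefore
$$\mathbb E_t\sum_iv_iq_i=\frac12\sum_{v,i}\int v_iq_i\,\big(p_t(w,v)-p_t(w,v^i)\big)\,dw.$$
Factor the difference of densities as a difference of squares. Cauchy–Schwarz and (1) give
$$\Big|\mathbb E_t\sum_iv_iq_i\Big|\le2\sqrt{\frac{D_t}b}\Big(\mathbb E_t\sum_i\frac{q_i^2}{A_i}\Big)^{1/2}\le2\sqrt{\frac{D_t}b}\Big(\sqrt{2G}+\frac{d\theta\ell}{\sqrt G}\Big).$$
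Average (4) over $t=1,\dots,T$. The first term telescopes and contributes at most $2d/(bT)=4dG/n$. By (3) and concavity of the square root, the second contributes at most $4(G+d\theta\ell)\sqrt{K/n}$. ∎

### A.3 Proof of Theorem 2

We combine the local escape fields into one global field.

Let $U$ be the set of unstable points. An escape field at $c$ is also one at all nearby points. Hence $U$ is open and is covered by countably many open sets, each served by a single field. This gives a measurable choice $c\mapsto u_c$ with countably many values.

Let $\kappa$ be the density of $Z$. It is even, continuously differentiable and supported on $Q(0,\delta)$. Each of its one-dimensional factors has total variation $2/\delta$ and Fisher information $\pi^2/\delta^2$. The coordinate scores are independent and centered, so
$$\int\|\nabla\kappa\|_1=\frac{2d}\delta,\qquad\int|\langle h,\nabla\kappa\rangle|\le\frac{\pi\sqrt d}{\delta}\quad\text{for }\|h\|\le1.$$

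Define
$$\varphi(w)=\int_U\kappa(w-c)\,u_c(w)\,dc,$$
where the integrand is zero for $w\notin Q(c,\delta)$. Then $\|\varphi\|\le1$. Differentiation under the integral shows that $\varphi$ is $\ell$-Lipschitz with $\ell=1/\sigma+\pi\sqrt d/\delta$. It also shows that, almost everywhere,
$$\mathcal L\varphi(w)=\int_U\kappa(w-c)\,\mathcal Lu_c(w)\,dc-\theta\int_U\langle\nabla\kappa(w-c),u_c(w)\rangle\,dc\le-\epsilon P(w+Z\in U)+\frac\epsilon8.$$

Since $d\theta\ell=G+\pi\epsilon\sqrt d/16$, Theorem 1 gives
$$P(\hat w\in U)\le\frac18+\Big(\frac{8G}\epsilon+\sqrt d\Big)\sqrt{\frac Kn}+\frac{4dG}{\epsilon n}.$$
If $n<K$, the claimed bound is trivial. Otherwise $4d/n\le2K/n\le2\sqrt{K/n}$, and the bound follows.

Finally, $(10G/\epsilon+\sqrt d)^2\le101R$ and
$$K=d\Big(\frac{16\Delta}{\delta\epsilon}+2+\log\Big(1+\frac nd\Big)\Big).$$
As $R\ge2$, the stated condition on $n$ makes $101RK/n\le1/64$ when $C$ is large enough. ∎

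### A.4 Proof of Theorem 3

**(a)** Suppose $c$ is not Goldstein stationary. By separation, some $u\in[-1,1]^d$ satisfies $\langle z,u\rangle<-\epsilon$ for all Clarke subgradients $z$ on $Q(c,\delta)$. By upper semicontinuity and compactness, this persists on a slightly larger cube. The constant field $u$ is then an escape field.

**(b)** Given a ridge, put $\omega=\delta/(16d)$ and $u=\mathrm{clip}_{[-1,1]}(h/\omega)\,e$. Its Lipschitz constant is at most $1/\omega\le1/\sigma$. On $\{|h|>\omega\}$ we have $\mathrm{div}\,u=0$ and $\langle\nabla F,u\rangle\le-\epsilon$. On $\{|h|<\omega\}$ we have $\theta\,\mathrm{div}\,u=\theta/\omega=\epsilon$ and $\langle\nabla F,u\rangle\le0$. Thus $u$ is an escape field.

**(c)** Let $a$ be the stated bound, and suppose the slope exceeds $a$ throughout $Q(c,3\delta)$. Then $\lambda=a/G<1$. Put $r=\theta/G\le\delta/16$. We build an escape field by routing mass along descent paths.

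For $y\in Q(c,2\delta)$, minimize $F+a\|\cdot-y\|$ over $Q(y,r)$. An interior minimizer would have slope at most $a$. Hence a minimizer $y'$ satisfies
$$\|y'-y\|=r,\qquad F(y')\le F(y)-ar.$$
From each grid point $y\in r\mathbb Z^d\cap Q(c,2\delta)$, repeat this step until the path $y=y_0,y_1,\dots$ leaves $Q(c,2\delta)$. The path is finite because $F$ is bounded on that cube.

Let $\psi(x)=(1-\|x\|/r)_+$, and define the finite sum
$$J(x)=\sum_y\rho(y)\sum_j(y_{j+1}-y_j)\int_0^1\psi\big(x-y_j-s(y_{j+1}-y_j)\big)\,ds.$$
The inner term has divergence $\psi(x-y_j)-\psi(x-y_{j+1})$, so the divergences telescope along each path.

Let $O$ be the interior of $Q(c,\delta+r)$. The endpoints of the paths contribute nothing on $O$. Each $x\in O$ is within $r/2$ of a starting point, so
$$\mathrm{div}\,J(x)=\sum_y\rho(y)\psi(x-y)\ge\tfrac12e^{-1/2}\rho(x)\ge\tfrac14\rho(x)\quad\text{a.e. on }O.$$

Suppose the support of the term $(y,j)$ contains $x$. Then $\|x-y_j\|\le2r$. It follows that $\rho(y)\le e^{2-\lambda j}\rho(x)$ and $\|x-y\|\le(j+2)r$. The total weight of such terms is therefore at most
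$$\rho(x)\,e^2\sum_{j\ge0}(2j+5)^de^{-\lambda j}\le\Gamma\rho(x),\qquad\Gamma=\frac{70}{\lambda}\Big(\frac{2d}\lambda\Big)^d.$$
Here we used $z^d\le(2d/\lambda)^de^{\lambda z/4}$ for $z\ge0$, and $1-e^{-\lambda/2}\ge0.39\lambda$.

Each inner term has norm at most $r$ and is $1$-Lipschitz. Thus $\|J\|\le r\Gamma\rho$, and the derivative of $J$ has operator norm at most $\Gamma\rho$. Since $\log\rho$ is $(1/r)$-Lipschitz, the field
$$u=\frac{J}{2dr\Gamma\rho}$$
has norm at most $1$ and Lipschitz constant at most $1/(dr)=1/\sigma$. Finally, almost everywhere on $O$,
$$\mathcal Lu=-\frac{\theta\,\mathrm{div}(\rho u)}{\rho}\le-\frac{G}{8d\Gamma}=-\frac G{280}\Big(\frac\lambda{2d}\Big)^{d+1}=-\epsilon.$$
This contradicts stability. ∎

### A.5 Proof of Theorem 4

The instance contains $N$ hidden keys, which must be found in order. Each key is revealed only through a weak slope. Two blocks of coordinates are reused alternately, so each key has order $d$ bits however large $N$ is.

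**Construction.** Take $w_0=0$ and $k=\lfloor(d-1)/2\rfloor$, and ignore the last coordinate if $d$ is even. Write $x=(t,y)$ with $t\in\mathbb R$ and $y=(y^0,y^1)\in\mathbb R^k\times\mathbb R^k$. Draw independent uniform keys $z_1,\dots,z_N\in\{\pm1\}^k$. Define
$$D_j=\min\{5,\|y^{j\bmod2}-z_j\|_1/k\},$$
$$\lambda_j=\min\{t-10j,\;D_j-(t-10j-11)_+\}\quad(j<N),\qquad\lambda_N=\min\{t-10N,D_N\},$$
$$\Lambda=\max_j\lambda_j,\qquad\mu=\mathrm{clip}_{[0,1]}(2-4\Lambda).$$

For $j<N$, let $\chi_j(t)$ equal $1$ on $[10j,10j+16]$, vanish outside $(10j-1,10j+17)$, and be linear in between. Let $\chi_N$ rise in the same way and then stay at $1$. At most two $\chi_j$ are nonzero at once, and the intervals on which they vary are disjoint. Also, $\lambda_j>0$ implies $\chi_j=1$.

With $t_*=10N+5$ and $L=1000N$, put
$$W=20+6|t|,\qquad I=6|t-t_*|-6t_*+\sum_j\chi_jD_j,$$
$$f_0=(1-\mu)W+\mu I,\qquad f=f_0+6L(\|y\|-2)_+.$$
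Then $10\le W-I\le20+12t_*$, $f(0)=0$ and $f\ge-90N$. Almost everywhere,
$$\nabla f_0=(1-\mu)\nabla W+\mu\nabla I+4(W-I)\,\mathbf 1\{\tfrac14<\Lambda<\tfrac12\}\,\nabla\Lambda.\tag{5}$$
In particular, $f_0$ is $L$-Lipschitz in $t$ and $(L/k)$-Lipschitz in each coordinate of $y$.

Say that $x$ *matches* key $j$ if $D_j(x)\le1/2$.

**Lemma 2.** *Every $(1/200,1/100)$-Goldstein stationary point of $f$ matches key $N$.*

*Proof.* Suppose $x$ does not match key $N$, and let $Q=Q(x,0.01)$. It suffices to find a constant $u$ with $\|u\|\le4$ and $\langle\nabla f,u\rangle\le-1/20$ almost everywhere on $Q$.

If $\|y\|>3$, take $u=(0,-y/\|y\|)$. The derivative along $u$ is at most $3L-0.99\cdot6L$.

Now let $\|y\|\le3$, so that no $D_j$ is truncated on $Q$. Call key $j$ *live* if $\chi_j$ is not identically zero on $Q$. Each block has at most one live key. Let $e$ equal $z_j-y^{j\bmod2}$ on a block with live key $j$, and zero on a block without one. Then $\|e\|\le4$, and $(\|y\|-2)_+$ has nonpositive derivative along $e$ on $Q$. For live $j$,
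$$\langle\nabla_yD_j,e\rangle\le-D_j+0.01\quad\text{a.e. on }Q.\tag{6}$$
Almost everywhere on $\{\Lambda>1/4\}$, the gradient of $\Lambda$ is that of one of the two expressions defining some $\lambda_j$, where $j$ is live and $D_j>1/4$. The function $\Lambda$ is $2$-Lipschitz. There are three cases.

*Case 1: $\Lambda(x)\le1/5$.* Here $f_0=I$ on $Q$. We have $|t-t_*|>0.01$, since otherwise $D_N\le1/5$. The direction $u=(\mathrm{sign}(t_*-t),0)$ gives derivative at most $-6+5=-1$.

*Case 2: $1/5<\Lambda(x)\le3/8$.* Take $u=(0,e)$. On $Q$ we have $\mu\ge0.42$, and some $j$ has $\chi_j=1$ and $D_j\ge0.19$ throughout $Q$. By (6), $\langle\nabla I,u\rangle\le-0.17$. Also $\langle\nabla\Lambda,u\rangle\le0$ where $\Lambda>1/4$. By (5), the derivative is at most $-0.42\cdot0.17<-1/20$.

*Case 3: $\Lambda(x)>3/8$.* Take $u=(-1/10,e)$. On $Q$ we have $\Lambda>1/4$ and $t>0$. Therefore
$$\langle\nabla W,u\rangle=-0.6,\qquad\langle\nabla I,u\rangle\le1.12,\qquad\langle\nabla\Lambda,u\rangle\le-0.1.$$
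By (5), the derivative is at most $-0.6$ where $\Lambda\ge1/2$, and at most $1.12-4$ elsewhere. ∎

**What a query reveals.** For $1\le j\le N$, define $\mu^j$ and $f_0^j$ as above, with two changes. Replace $\Lambda$ by $\max\{\lambda_1,\dots,\lambda_{j-1},t-10j\}$, and keep only the terms with index less than $j$ in $I$. These functions depend only on $z_1,\dots,z_{j-1}$.

On the open set of points that match no key with index at least $j$,
$$f_0=f_0^j+h_j,\qquad h_j=\mu^j\chi_jD_j.\tag{7}$$
To see this, first let $t\le10j+1/2$. Then $\lambda_j=t-10j$, later $\lambda_i$ are smaller, and later $\chi_i$ vanish. If $t>10j+1/2$, then $\lambda_i\ge1/2$ for some $i\ge j$, so $\mu=\mu^j=0$.

The function $h_j$ is $25$-Lipschitz in $t$ and $(21/k)$-Lipschitz in each coordinate of $y$. Both $f_0^j$ and $f_0^j+h_j$ obey the coordinate bounds $L$ and $L/k$.

**The oracle.** Set
$$a=100\epsilon,\qquad F(w)=200\delta a\,f\Big(\frac{w}{200\delta}\Big),\qquad N=\Big\lfloor c_1\min\Big\{\frac{\Delta}{\delta\epsilon},\frac G\epsilon\Big\}\Big\rfloor.$$
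For a small absolute constant $c_1$, Assumption 1 holds and $18aL\le G/2$. The hypotheses of the theorem give $N\ge1$. By Lemma 2, a successful output must match key $N$ after rescaling.

At a rescaled query $x$, let $i_*$ be the first coordinate maximizing $|y_i|$. Let $\gamma$ be the vector of right partial derivatives of $f_0$, plus $6L\,\mathbf 1\{\|y\|>2\}\,\mathrm{sign}(y_{i_*})e_{i_*}$. The right derivatives exist because $f_0$ is built from sums, products, maxima and minima of affine functions. We have $\gamma=\nabla f$ almost everywhere.

Let $\nu$ give mass $1/3$ to the coordinate $t$, mass $1/(6k)$ to each coordinate of $y$, and an additional $1/3$ to $i_*$. Then $|\gamma_i|\le18L\nu_i$. The oracle returns
$$\pm Ge_i\quad\text{with probability}\quad\tfrac12(\nu_i\pm a\gamma_i/G)\ge\nu_i/4.$$
It satisfies Assumption 2 with $B=1/G$.

Define oracles $\mathcal O_j$ and $\mathcal O_j^0$ in the same way from $f_0^j+h_j$ and $f_0^j$. Bounding relative entropy by the $\chi^2$ divergence gives, at every query,
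$$\mathrm{KL}(\mathcal O_j\,\|\,\mathcal O_j^0)\le\frac{2a^2}{G^2}\sum_i\frac{(\partial_i^+h_j)^2}{\nu_i}\le\frac{C_1\epsilon^2}{G^2}\tag{8}$$
for an absolute constant $C_1$.

**Counting queries.** For $z\in\{\pm1\}$ and real $x$, we have $|x-z|\ge1-z\,\mathrm{clip}_{[-1,1]}(x)$. By Hoeffding's inequality, a query independent of a key matches it with probability at most $e^{-k/8}$.

Let $n_0=\lfloor kG^2/(256C_1\epsilon^2)\rfloor$. Count the output as a query, and suppose there are $T\le Nn_0/2$ queries in total. Simulate the interaction with a counter $j$, initially $1$. If a query matches key $j$, increase the counter by one. Then answer using $\mathcal O_j$ for the current $j$, or stop if $j=N+1$.

Call a query *lucky* if it matches a key whose index exceeds the counter at the time it is issued. Such keys have not yet affected the simulation. Hence the probability of any lucky query is at most $TNe^{-k/8}$. The hypothesis $d\ge C\log(G/\epsilon)$ ensures
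$$TNe^{-k/8}\le\tfrac14,\qquad n_0e^{-k/8}\le e^{-k/16},\qquad k\ge200.$$
By (7), the simulation agrees with the true interaction unless a lucky query occurs. Without one, success requires the counter to pass all $N$ keys.

Call phase $j$ *short* if key $j$ is matched by one of the first $n_0$ queries issued with counter $j$. Condition on the history before the first answer from $\mathcal O_j$. The key $z_j$ is still uniform.

If the answers came from $\mathcal O_j^0$, these queries would be independent of $z_j$, and the phase would be short with probability at most $e^{-k/16}$. The queries depend on at most $n_0$ answers. By (8) and the chain rule, the relative entropy between the two joint laws of the key and the answers is at most $k/256$. The inequality $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$ therefore gives
$$P(\text{phase }j\text{ is short})\le\frac{k/256+\log2}{k/16}\le\frac18.$$

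Completing $N$ phases within $Nn_0/2$ queries requires at least $N/2$ short phases. By Markov's inequality, this has probability at most $1/4$. The success probability, averaged over the keys, is thus at most $1/2$, so the same bound holds for some fixed keys. Finally,
$$Nn_0=\Omega\Big(\frac{d\,G^2\min\{\Delta,G\delta\}}{\delta\epsilon^3}\Big),$$
which completes the proof. ∎
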